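\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Full-Batch Cubic Regularization Is Nearly Optimal\\ when the Data Are Shuffled Only Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With freshly drawn mini-batches, variance-reduced second-order methods find an $\epsilon$-stationary point of an average of $N$ non-convex functions using $\cO(N+N^{3/4}\epsilon^{-3/2})$ samples. Full-batch cubic regularization uses $\cO(N\epsilon^{-3/2})$. We show that this saving disappears if the data are shuffled once and then read cyclically. For Hessians that are Lipschitz in the spectral norm, sufficiently small $\epsilon$ and sufficiently high dimension, every randomized algorithm must read $\widetilde\Omega(N\epsilon^{-3/2})$ samples. This holds although the instance is chosen before the shuffle. The result extends to every order of smoothness. In particular, after a single shuffle no first-order method improves on gradient descent by more than logarithmic factors. The hard objective recovers the data order from traces that a fast algorithm must leave in its own iterates, and then places the information needed next at distant positions in that order.

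\paragraph{Keywords:} cubic regularization, variance reduction, sampling without replacement, single shuffle, oracle complexity, lower bounds.
\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_N$ be smooth, possibly non-convex functions, and consider
\[
\min_{x\in\R^d}\ F(x):=\frac1N\sum_{i=1}^N f_i(x).
\]
We study the cost of finding a point with $\|\nabla F(x)\|\le\epsilon$. A lower bound for this task also applies when $\nabla^2F(x)\succeq-\sqrt\epsilon I$ is required in addition.

The cubic regularization (CR) method \cite{NP} solves the problem in $\cO(\epsilon^{-3/2})$ passes over the data. Variance-reduced versions replace the exact derivatives by estimates built from mini-batches. Zhang, Xiao and Zhang \cite{ZXZ} analyzed such estimates through dimension-free moment bounds. They found that the Hessian sample complexity has the same order whether a mini-batch is drawn with or without replacement.

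In that analysis every mini-batch is drawn afresh. Large data sets, however, are often permuted once, stored, and read in the same order on every pass. A block of consecutive indices is then still a uniform sample without replacement, so the moment bounds hold at any point that is independent of the permutation. The iterates are not such points. It is natural to ask whether a better analysis, or a better algorithm, can retain some of the benefit of variance reduction.

We prove that, in the worst case, it cannot. Up to logarithms, full-batch CR is optimal in this model.

\subsection{Related works}

With fresh samples, the total number of second-order oracle calls was reduced to $\widetilde\cO(N^{4/5}\epsilon^{-3/2})$ in \cite{ZXG} and to $\widetilde\cO(N^{3/4}\epsilon^{-3/2})$ in \cite{Shen}. For Lipschitz derivatives of order $p$, the dimension-free complexity is now known to be $\Theta(N+N^{1-1/(2p)}\epsilon^{-(p+1)/p})$. The upper bounds are in \cite{Fang,ZG,Wu} and the lower bounds in \cite{Peng,Wu}.

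Deterministic algorithms need $\Omega(N\epsilon^{-(p+1)/p})$ calls \cite{EKZ}. That construction is tailored to the sequence of queried indices, so it says nothing once the order is random and unknown to the instance.

Shuffled variance-reduced gradient methods have guarantees of $\cO(N\epsilon^{-2})$ in the non-convex case \cite{MSR,Med}. Positive results without repeated shuffling exist for least squares \cite{Shamir}. Lower bounds such as \cite{SS} concern the specific SGD update. To our knowledge, the best lower bound valid for all single-shuffle algorithms on our problem was the one inherited from unrestricted sampling. Table~\ref{tab} summarizes the situation.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering
\begin{tabular}{|l|c|c|}
\hline
Access to the data & Gradients ($p=1$) & Hessians ($p=2$)\\ \hline
Full batch & $\cO(N\epsilon^{-2})$ & $\cO(N\epsilon^{-3/2})$\\ \hline
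Fresh samples \cite{Fang,Peng,Wu} & $\Theta(N^{1/2}\epsilon^{-2})$ & $\Theta(N^{3/4}\epsilon^{-3/2})$\\ \hline
Single shuffle, from \cite{Peng,Wu} & $\Omega(N^{1/2}\epsilon^{-2})$ & $\Omega(N^{3/4}\epsilon^{-3/2})$\\ \hline
Single shuffle, this paper & $\widetilde\Omega(N\epsilon^{-2})$ & $\widetilde\Omega(N\epsilon^{-3/2})$\\ \hline
\end{tabular}
\caption{Number of samples read, for small $\epsilon$ and unrestricted dimension.}
\label{tab}
\end{table}

Several of our tools come from elsewhere. That accurate answers reveal which samples were used is the principle of fingerprinting codes \cite{BS} and of lower bounds in adaptive data analysis \cite{HU,SU}. Objectives that make the SGD iterate remember its samples appear in \cite{KLMS}. We hide directions by random rotations as in \cite{WS,CDHS}. Our procedure for learning the order resembles the cut-matching game \cite{KRV}, and combines Bourgain's embedding \cite{Bourgain,LLR} with projected online gradient steps \cite{Zink}. Running many copies so that few are affected by a discontinuity is a device from \cite{DGP}.

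\subsection{Contributions and outline}

Theorem~\ref{thm:main} determines the number of passes needed after a single shuffle, up to logarithms, for every $p\ge1$ and all sufficiently small $\epsilon$. It allows unlimited memory and computation, and many adaptive queries to a component while it is being read.

The hard instance is a chain of levels. An algorithm obtains a \emph{token} for one level by presenting a token for the previous level to a suitable component. Different components return almost equal tokens, but each token carries a faint mark of its source. Later levels magnify and store the marks. From them the instance estimates which components are close in the order, and assigns consecutive levels to components that are far apart.

There are three obstacles. First, derivatives of the mark detector show how to forge marks. We postpone detection by a full pass. Second, a smooth function must interpolate between unrelated tokens, which destroys the stored history. We keep many histories and interpolate them one at a time. Third, the natural potential of a magnifying chain has spurious approximate stationary points. Geometrically decreasing weights, as used for circuits in \cite{FGHS}, would cost an exponential factor. We give a reduction with logarithmic overhead.

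Section~\ref{sec:main} states the theorem and three tools. Section~\ref{sec:chain} constructs and analyzes the chain. Section~\ref{sec:sum} converts it into a finite sum.

\section{A lower bound for fixed-order methods}\label{sec:main}

Fix an integer $p\ge1$. Derivatives are measured in the operator norm.

\begin{assumption}\label{ass}
Each $\nabla^pf_i$ is $L_p$-Lipschitz, and $F(0)-\inf F\le\Delta$.
\end{assumption}

A \emph{fixed-order algorithm} works in epochs. In the first epoch it visits every component once, in any order, which may be random or adaptive. Each later epoch repeats that order. While visiting $i$, it may query $f_i$ at adaptively chosen points and receive the derivatives of orders $0,\dots,p$. Its queries and its output $\hat x$ are arbitrary measurable functions of earlier answers and a random seed. Put
\[
\Lambda=\Delta L_p^{1/p}\epsilon^{-(p+1)/p}.
\]

\begin{theorem}\label{thm:main}
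There are $c,C>0$, depending only on $p$, with the following property. Let $N\ge2$ and $\Lambda\ge CN^6$. There are a finite dimension $d$ and a distribution on instances satisfying Assumption~\ref{ass} such that every fixed-order algorithm that makes at most $\Lambda$ queries per visit and stops within
\[
c\,\Lambda/\log^7\Lambda
\]
epochs satisfies $\Pr(\|\nabla F(\hat x)\|\le\epsilon)\le1/4$.
\end{theorem}

\begin{remark}
Gradient descent, CR and their higher-order analogues \cite{NP,Birgin} need $\cO(\Lambda)$ epochs, with one query per visit. The theorem is therefore tight up to logarithms. Compared with fresh sampling, a fixed order costs a factor $\widetilde\Theta(N^{1/(2p)})$.
\end{remark}

From now on $c$, $C$ and the constants in $\cO(\cdot)$ depend only on $p$. A smooth map is \emph{$A$-tame} if its derivatives of orders $1,\dots,p+1$ are bounded by $CA$, and \emph{tame} if this holds with $A=1$. Supports are closed. Fix a smooth $\sigma:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\sigma'>0$ on $(0,1)$. We use two elementary facts.
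\begin{itemize}
\item[(F1)] A nonnegative function $h$ that is tame on a whole Euclidean space satisfies $\|\nabla h\|^2\le Ch$.
\item[(F2)] Suppose each block of variables enters at most $C$ terms of a sum. For $2\le j\le p+1$, the $j$th derivative of the sum is at most $C$ times the largest $j$th derivative of a term.
\end{itemize}
The second follows from $\sum_k\|a_k\|^j\le(\sum_k\|a_k\|^2)^{j/2}$ and polarization.

Fix an even integer $\Omega\ge2$. For an integer $\beta\ge1$ and $\xi\in\R^n$, define the unit vector
\[
\phi_\beta(\xi)=\varphi(\xi)^{\otimes\beta^2\Omega^2},\qquad
\varphi(\xi)=\bigotimes_{k=1}^n\bigl(\cos(\xi_k/\Omega),\sin(\xi_k/\Omega)\bigr).
\]
This is a function on the torus $\R^n/\pi\Omega\mathbb Z^n$, whose distance we write $|\xi-\xi'|$. It encodes $\xi$ at resolution $1/\beta$. Let $E(\xi)$ be the span of the partial derivatives of $\phi_\beta$ of orders $0,\dots,p+1$ at $\xi$. The next three lemmas are proved in Appendices~\ref{app:feature}--\ref{app:span}.

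\begin{lemma}\label{lem:feature}
The map $\phi_\beta$ is $\beta$-Lipschitz, $\|D^j\phi_\beta\|\le C\beta^j$ for $j\le p+2$, and
\[
\|\phi_\beta(\xi)-\phi_\beta(\xi')\|\ge\tfrac12\min\{1,\beta|\xi-\xi'|\}.
\]
There is a constant $r_0\in(0,1/8]$ with the following property. Let $U$ be a linear isometry into a Euclidean space, and $\cM$ the image of $U\phi_\beta$. Every $y$ in the \emph{tube} $\{\dist(y,\cM)<2r_0\}$ has a unique nearest point $U\phi_\beta(\xi(y))$. On the tube, $\dist(\cdot,\cM)^2$ is tame and $\xi(\cdot)$ is $\beta^{-1}$-tame. Their derivatives up to order $p$ at $y$ are determined by $y$, $\xi(y)$ and the restriction of $U$ to $E(\xi(y))$.
\end{lemma}

On the tube, let $\rd(y)=(1-\sigma(2\|\xi\|/\Omega-1))\,\xi$, where $\xi$ is a representative of $\xi(y)$ of least norm. This \emph{reading map} is $\beta^{-1}$-tame, is bounded by $\Omega$, and equals $\xi$ when $\|\xi\|\le\Omega/2$. On the whole space define the tame functions
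\begin{equation}\label{eq:v}
v(y)=1-\sigma\bigl(\dist(y,\cM)^2/r_0^2-2\bigr),\qquad
\bar v(y)=\sigma\bigl(\dist(y,\cM)^2/r_0^2-1\bigr).
\end{equation}
The support of $v$ lies in the tube. At every point, $v=1$ or $\bar v=1$.

The second lemma says that derivatives at a few points reveal little about distant points.

\begin{lemma}\label{lem:far}
Suppose $(p+2)k\le\beta$ and $|\xi-\xi_l|\ge r$ for $l=1,\dots,k$. The projection of $\phi_\beta(\xi)$ onto $\sum_lE(\xi_l)$ has norm at most $3(p+2)k/(\beta r)$.
\end{lemma}

For an isometry $U$, a \emph{probe} at $z$ returns $U^Tz$. An \emph{exposure} returns the restriction of $U$ to a chosen subspace.

\begin{lemma}\label{lem:span}
Given $n,m$ and $\varepsilon\in(0,1)$, let $d$ be sufficiently large and let $U:\R^n\to\R^d$ be a uniformly random isometry. Consider an adaptive procedure that accesses $U$ only through exposures and at most $m$ probes. With probability at least $1-\varepsilon$, every probe satisfies $\dist(U^Tz,E)\le\varepsilon\|z\|$, where $E$ is the span of the subspaces exposed before that probe.
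\end{lemma}

\section{A chain that learns the order}\label{sec:chain}

The chain has $T$ levels, and $Q$ is an integer bound on the total number of queries. We assume $Q\ge T\ge CN^5$ with $C$ large, and set
\[
J=Q^5,\quad \Omega=4Q^4,\quad \rho=Q^{-3},\qquad
\phi_{\rm mark}=\phi_{Q^{30}},\quad \phi_{\rm tok}=\phi_{Q^{40}},\quad \phi_{\rm mem}=\phi_{Q^{60}}.
\]

\subsection{Choosing the components that hold a token}

Let $\cK$ be the convex compact set of pseudometrics $X\in[0,1]^{N\times N}$ whose average entry is at least $1/3$. Fix $X^0\in\cK$. Let $X^\star_{ik}$ be $2/N$ times the cyclic distance between $i$ and $k$ in the algorithm's order. Then $X^\star\in\cK$. This matrix appears only in the analysis.

For nonempty $S\subseteq\{1,\dots,N\}$ and any matrix $X$, put
\[
h_i=\min_{k\in S}X_{ik},\qquad \bar h=\frac1N\sum_ih_i,\qquad m_S(X)=\frac1N\sum_i(h_i-\bar h)_+ .
\]
We use the following form of Bourgain's theorem \cite{Bourgain,LLR}. There are a universal $c_0\in(0,1]$ and a distribution on nonempty sets $S$, depending only on $N$, such that every pseudometric satisfies $\E|h_i-h_k|\ge c_0X_{ik}/\log(2N)$ for all $i,k$. Set
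\[
\theta=\frac{c_0}{240\log(2N)},\qquad \gamma=\theta/8,\qquad H=\lceil N^2\theta^{-3}\rceil .
\]
Since $N^{-2}\sum_{i,k}|h_i-h_k|\le4m_S$, we have $\E\,m_S(X)\ge20\theta$ on $\cK$. In the entrywise maximum norm, $m_S$ is $2$-Lipschitz and $\cK$ has a $\theta$-net of size at most $(2/\theta)^{N^2}$. Hoeffding's inequality and a union bound therefore give sets $S_1,\dots,S_H$ with
\begin{equation}\label{eq:spread}
\frac1H\sum_{k=1}^Hm_{S_k}(X)\ge12\theta\qquad\text{for all }X\in\cK.
\end{equation}

Define the $4$-Lipschitz functions
\[
A_{S,i}=h_i-\bar h-m_S+\theta,\qquad B_{S,i}=\bar h-h_i+\theta .
\]
For a pseudometric $X$, the triangle inequality gives
\begin{equation}\label{eq:sep}
X_{ii'}\ge h_i-h_{i'}=A_{S,i}(X)+B_{S,i'}(X)+m_S(X)-2\theta .
\end{equation}
For every matrix, the average over $i$ of $(B_{S,i})_+$ is at least $\theta$. The average of $(A_{S,i})_+$ is at least $\theta$ if $m_S\ge\theta$, and at least $\max\{m_S,\theta-m_S\}\ge\theta/2$ otherwise.

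To \emph{mollify} a function of $X$ means to convolve it, in each of the $N^2$ entries, with a fixed smooth density rescaled to $[-\rho,\rho]$. A mollified $\cO(1)$-Lipschitz function is $Q^C$-tame.

Assume that $4H$ divides $T$, and split the levels into blocks of length $4H$. Each level $s$ has weights $\varpi_{s,i}(X)\ge0$, normalized to have average $1$ over $i$.
\begin{itemize}
\item The first $2H$ levels of a block are \emph{learning levels}. At positions $2k-1$ and $2k$, the weights are proportional to the mollifications of $(A_{S_k,i})_+$ and $(B_{S_k,i})_+$, respectively.
\item The last $2H$ are \emph{delay levels}. Their weights are alternately uniform on the odd and on the even indices $i$.
\end{itemize}
On $\cK$, all weights are $Q^C$-tame and at most $6/\theta$. At a learning level, $X\in\supp\varpi_{s,i}$ implies that the corresponding $A_{S_k,i}(X)$ or $B_{S_k,i}(X)$ is at least $-4\rho$.

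\subsection{Construction of the chain}

\paragraph{Spaces.} Let $\mathcal W_1=\{0\}$. Given the \emph{memory} space $\mathcal W_s$, we define the following objects in order.
\begin{itemize}
\item An \emph{argument} is a pair $u=(w,X)\in\mathcal W_s\times\R^{N\times N}$.
\item For each \emph{lane} $j\le J$, the map $V_{s,j}$ is a random isometry into $\R^{d_s}$. Its domain is the tensor product of the ambient space of $\phi_{\rm mark}(u)$ with $\R^N$.
\item A \emph{record} is a pair $R=(u,\eta)$ with \emph{mark} $\eta\in\R^{d_s}$. A \emph{label} $\xi$ consists of one record for each lane.
\item The map $U_s$ is a random isometry from the ambient space of $\phi_{\rm tok}(\xi)$ into a space $\mathcal Y_s$. The \emph{tokens} are the points of the image $\cM_s$ of $U_s\phi_{\rm tok}$. The functions \eqref{eq:v} for $\cM_s$ are denoted $v_s,\bar v_s$.
\item The space $\mathcal W_{s+1}$ is the ambient space of $\phi_{\rm mem}(R)$.
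\end{itemize}
All isometries are independent and uniform. Their target dimensions are large enough for Lemma~\ref{lem:span} with $m=Q^2$ and $\varepsilon=Q^{-30}$. On $\mathcal Y_s$ the map $\rd$ returns a label. On $\mathcal W_{s+1}$, the maps $\rd$ and $v$ refer to $\phi_{\rm mem}$ with $U=I$, and $\rd$ returns a record.

\paragraph{Marks.} Let $a_i=Q^{-20}e_i+N^{-1/2}\mathbf 1\in\R^N$, and let $a_i^*$ be the dual basis. Then $\|a_i\|\le2$, $\|a_i^*\|\le Q^{20}$ and $\|\sum_ia_i^*\|\le1$. At level $s$ and in lane $j$, define the mark of component $i$ and its score by
\[
\eta_i(u)=Q^{-30}V_{s,j}\bigl(\phi_{\rm mark}(u)\otimes a_i\bigr),\qquad
\alpha_i(u,\eta)=Q^{30}\bigl\langle V_{s,j}(\phi_{\rm mark}(u)\otimes a_i^*),\eta\bigr\rangle .
\]
Thus $\alpha_i(u,\eta_k(u))$ is $1$ if $i=k$ and $0$ otherwise. On the convex set $\|\eta\|\le3Q^{-30}$,
\begin{equation}\label{eq:scorelip}
\alpha_i\text{ is $4Q^{50}$-Lipschitz},\qquad \textstyle\sum_i\alpha_i\text{ is $4Q^{30}$-Lipschitz}.
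\end{equation}
Define a smooth vector $q(R)\ge0$ by
\[
q_i(R)=\frac{\sigma(4N\alpha_i(R)-1)}{z+1-\sigma(z)},\qquad z=\sum_k\sigma(4N\alpha_k(R)-1).
\]
It is a probability vector if $\sum_i\alpha_i\ge1/2$. Also, $q_i>0$ implies $\alpha_i>1/(4N)$.

\paragraph{The state.} Given memories $w^1,\dots,w^J\in\mathcal W_s$, we define a \emph{state} $X\in\cK$. In the first block, $X=X^0$.

In a later block, \emph{unroll} each lane. That is, apply $\rd$ to $w^j$ to get a record of level $s-1$, apply $\rd$ to the memory in that record, and continue down to the first level of the preceding block. Let $v^j$ be the product of $v$ over the memories to which $\rd$ was applied. If one of them is outside its tube, stop and put $v^j=0$. Otherwise, let $R_1,\dots,R_{2H}$ be the records at the learning levels of the preceding block, with matrix entries $X_1,\dots,X_{2H}$. Put
\begin{equation}\label{eq:update}
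\bar X=\frac1{2H}\sum_{l=1}^{2H}X_l,\qquad
G=\frac1H\sum_{k=1}^Hq(R_{2k-1})q(R_{2k})^T,\qquad
\widehat X^j=\mathcal P(\bar X-\gamma G),
\end{equation}
where $\mathcal P$ is the mollified Frobenius projection onto $\cK$. The state is
\[
X=\frac1J\sum_{j=1}^J\bigl(v^j\widehat X^j+(1-v^j)X^0\bigr).
\]

\paragraph{Transitions.} Level $s\ge2$ takes as input a list $\mathbf y=(y_1,\dots,y_Q)\in\mathcal Y_{s-1}^Q$. Write $\Sigma_r=\sum_{k\le r}v_{s-1}(y_k)$, and let $\rd(y)^j$ be the $j$th record of a label. The memories are
\begin{equation}\label{eq:lanes}
w^j=\sum_{r=1}^Q\bigl[\sigma(2J\Sigma_r-j+1)-\sigma(2J\Sigma_{r-1}-j+1)\bigr]\,\phi_{\rm mem}\bigl(\rd(y_r)^j\bigr).
\end{equation}
The $r$th coefficient vanishes when $v_{s-1}(y_r)=0$, so \eqref{eq:lanes} is smooth everywhere. Level $1$ has no input and uses $w^j=0$. Compute the state $X$, put $u^j=(w^j,X)$, and define
\begin{equation}\label{eq:g}
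g_{s,i}(\mathbf y)=\varpi_{s,i}(X)\,U_s\phi_{\rm tok}(\xi_i),\qquad
\xi_i=\bigl(u^j,\eta_i(u^j)\bigr)_{j\le J}.
\end{equation}
Note that $\|\xi_i\|\le\sqrt J(N+2)\le\Omega/4$.

\begin{lemma}\label{lem:g}
The following hold for every choice of the isometries.
\begin{itemize}
\item[(a)] $g_{s,i}$ is $Q^C$-tame and $\|g_{s,i}\|\le6/\theta$.
\item[(b)] If $\Sigma_r\ge1/2$, then $g_{s,i}(\mathbf y)$ does not depend on $y_{r+1},\dots,y_Q$.
\item[(c)] The average $\bar g_s=\frac1N\sum_ig_{s,i}$ has norm at most $1$ and lies within $Q^{-7}$ of $\cM_s$.
\end{itemize}
\end{lemma}
\begin{proof}
Each reading map used in unrolling is $Q^{-60}$-tame. By the chain rule and induction, any composition of them has derivatives of orders $1,\dots,p+1$ bounded by $1$. The factor $v^j$ extends the lane's contribution smoothly to all memories, and is a product of at most $T$ tame functions with values in $[0,1]$. The rest of the construction is a bounded number of compositions of maps whose values and derivatives are bounded by powers of $Q$. This proves (a).

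Part (b) follows from \eqref{eq:lanes}. For (c), the labels $\xi_i$ differ by at most $2\sqrt JQ^{-50}$, so their tokens differ by at most $Q^{-7}$. The vector $\bar g_s$ is a convex combination of these tokens.
\end{proof}

\subsection{Analysis of the information disclosed}

A \emph{chain query} to component $i$ consists of a list $\mathbf y_s\in\mathcal Y_s^Q$ for every $s$. It \emph{calls} level $1$, and it calls level $s\ge2$ if $\Sigma_Q(\mathbf y_{s-1})\ge1/2$. The answer contains the derivatives of orders $0,\dots,p$ of $v_s$ and $\bar v_s$ at every entry, and of $g_{s,i}$ at $\mathbf y_{s-1}$ for every called level. The \emph{time} of a query is the number of its visit divided by $N$.

\begin{proposition}\label{prop:chain}
Suppose a fixed-order algorithm makes at most $Q$ chain queries, all by time $\theta^2T/64$. With probability at least $7/8$, no entry of any query lies in the tube of $\cM_T$.
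\end{proposition}

We produce each answer in four steps, using only probes and exposures.
\begin{enumerate}
\item Probe $U_s$ at every entry $y$ of $\mathbf y_s$. This determines whether $y$ is in the tube, and if so it determines $\xi(y)$. In that case we say that the label is \emph{read}, and we probe each $V_{s,j}$ at the mark in $\rd(y)^j$.
\item Expose $U_s$ on $E(\xi(y))$ for every label read.
\item Compute the state at each called level. Whenever \eqref{eq:update} uses a record $(u,\eta)$ of level $k$ in lane $j$, expose $V_{k,j}$ on $E(u)\otimes\R^N$. We call this an \emph{audit} at $u$.
\item If the state of a call to level $s$ lies in $\supp\varpi_{s,i}$, expose each $V_{s,j}$ on $E(u^j)\otimes a_i$, and expose $U_s$ on $E(\xi_i)$. Such a call is an \emph{issue} of $\xi_i$. For any other call, $g_{s,i}$ vanishes near the input.
\end{enumerate}
These steps determine the answer. Each isometry is probed at most $Q^2$ times and exposed at no more than $2Q^2$ points. With probability at least $1-T(J+1)Q^{-30}\ge7/8$, the conclusion of Lemma~\ref{lem:span} holds for all isometries. We fix such a run. The rest of the argument is deterministic.

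\begin{lemma}\label{lem:read}
Every label read at level $s$ is within $Q^{-35}$ of a label issued at level $s$ by an earlier query.
\end{lemma}
\begin{proof}
Let $y$ be in the tube, and let $E$ be the subspace on which earlier queries exposed $U_s$. We have $\|U_s^Ty-\phi_{\rm tok}(\xi(y))\|\le1/4$ and $\dist(U_s^Ty,E)\le2Q^{-30}$. So the projection of $\phi_{\rm tok}(\xi(y))$ onto $E$ has norm at least $1/2$. By Lemma~\ref{lem:far}, $\xi(y)$ is within $CQ^{-38}$ of a label read or issued earlier. At most $Q$ such steps lead back to an issue. Issued labels have norm at most $\Omega/4$, so this torus distance is also the Euclidean distance from $\rd(y)$.
\end{proof}

Call lane $j$ \emph{clean} if no call in the entire run has a partial sum $\Sigma_r$ in $(\frac{j-1}{2J},\frac j{2J})$. These intervals are disjoint, so at most $Q^2T\le Q^3$ lanes are not clean. In a clean lane, at each call to a level $s\ge2$, one coefficient in \eqref{eq:lanes} equals $1$ and the others vanish. The memory is then exactly $\phi_{\rm mem}(R')$ for a record $R'$ read by the same query.

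\begin{lemma}\label{lem:step}
Fix a clean lane. Suppose query number $n$ calls level $s+1\ge2$ with an argument within $2\rho$ of $u=(w,X)$. Then $v(w)=1$, and the record $R=\rd(w)=(u^-,\eta)$ has the following properties.
\begin{itemize}
\item[(a)] An earlier query makes an issue at level $s$ with argument within $\rho/2$ of $u^-$.
\item[(b)] $q(R)$ is a probability vector.
\item[(c)] If $q_i(R)>0$, an earlier query makes an issue at level $s$ with argument within $2\rho$ of $u^-$, and that query either is addressed to component $i$ or precedes query $n$ by at least one epoch.
\end{itemize}
\end{lemma}
\begin{proof}
The memory of the call is $\phi_{\rm mem}(R')$ for a record $R'=(u',\eta')$ read by query $n$. Since $w$ is within $2\rho$ of it, $v(w)=1$ and $\|R-R'\|\le Q^{-60}$. By Lemma~\ref{lem:read}, both records are within $2Q^{-35}$ of a record issued earlier. This proves (a), and shows that both marks have norm at most $3Q^{-30}$. The scores of an issued record sum to $1$, so \eqref{eq:scorelip} proves (b).

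For (c), \eqref{eq:scorelip} gives $\alpha_i(R')\ge1/(8N)$. Before query $n$, the isometry $V_{s,j}$ has been exposed on $\sum_kE_k\otimes a_k$. Here $E_k$ is the sum of the spaces $E(u'')$ over all audits at $u''$ and all issues by component $k$ with argument $u''$. On this exposed subspace, the vectors $\phi_{\rm mark}(u')\otimes a_i^*$ and $P_{E_i}\phi_{\rm mark}(u')\otimes a_i^*$ define the same linear functional, where $P_{E_i}$ is orthogonal projection. The probe at $\eta'$ therefore gives
\[
|\alpha_i(R')|\le3Q^{20}\bigl(\|P_{E_i}\phi_{\rm mark}(u')\|+Q^{-30}\bigr).
\]
If all points defining $E_i$ were at distance at least $\rho$ from $u'$, Lemma~\ref{lem:far} would bound this by $CQ^{-5}<1/(8N)$. So one of them, $u''$, is within $\rho$ of $u'$. Both have norm at most $\Omega$, so this is also true in Euclidean distance.

If $u''$ comes from an issue by $i$, we are done. Otherwise it was obtained by unrolling a call in the next block. Starting from that call, apply (a) repeatedly. We get issues at all levels down to $s$, made by successively earlier queries, and the last has argument within $\rho/2$ of $u''$. These levels include $2H$ consecutive delay levels. Issues at consecutive delay levels are made by different components, hence in different visits. The issue at level $s$ thus precedes the audit by at least $2H-1\ge N$ visits.
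\end{proof}

\subsection{Bounding the number of epochs}

The next lemma shows that each block either takes a long time or brings the state closer to $X^\star$.

\begin{lemma}\label{lem:potential}
The state $X$ of any call made in block $b$ at time $t$ satisfies
\[
\|X-X^\star\|_F^2\le N^2-(b-1)\gamma\theta+t/H .
\]
\end{lemma}
\begin{proof}
This is clear for $b=1$. Assume it for block $b$, and consider a call in block $b+1$ at time $t$. Unroll a clean lane $j$. Repeated use of Lemma~\ref{lem:step}(a) shows that $v^j=1$ and that every decoded argument is within $\rho/2$ of an argument issued earlier.

Number the levels of block $b$ from $1$. For $l\le2H+1$, let $R_l$ be the decoded record. Consider the first query that makes an issue at that level with argument within $2\rho$ of the argument of $R_l$, and let $t_l$ be its time. Apply Lemma~\ref{lem:step} to these first queries. It gives
\[
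t_1\le\dots\le t_{2H+1}\le t,
\]
and shows that $q(R_l)$ is a probability vector for $l\le2H$. Moreover, if $t_{l+1}-t_l<1$, every $i$ with $q_i(R_l)>0$ made an issue at level $l$ during $[t_l,t_{l+1}]$, with state within $2\rho$ of $X_l$.

With the notation of \eqref{eq:update}, put
\[
\delta_k=\min\{1,t_{2k+1}-t_{2k-1}\},\qquad e_l=\|X_l-\bar X\|_F,\qquad \mathcal V=\frac1{2H}\sum_{l=1}^{2H}e_l^2 .
\]
The matrix $\bar X$ is within $2\rho$ of $\cK$. We claim that $q_i(R_{2k-1})q_{i'}(R_{2k})>0$ implies
\begin{equation}\label{eq:pair}
\bar X_{ii'}-X^\star_{ii'}\ge m_{S_k}(\bar X)-2\theta-4e_{2k-1}-4e_{2k}-2\delta_k-\cO(\rho).
\end{equation}
If $\delta_k=1$, this follows because entries of matrices in $\cK$ and the values of $m_{S_k}$ on $\cK$ lie in $[0,1]$. If $\delta_k<1$, the two components were visited within time $\delta_k$ of each other, so $X^\star_{ii'}\le2\delta_k$. Since they made issues,
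\[
A_{S_k,i}(\bar X)\ge-4e_{2k-1}-\cO(\rho),\qquad B_{S_k,i'}(\bar X)\ge-4e_{2k}-\cO(\rho).
\]
Now \eqref{eq:sep} proves \eqref{eq:pair}.

Let $\bar\delta$ and $\bar t$ be the averages of $\delta_1,\dots,\delta_H$ and of $t_1,\dots,t_{2H}$. Averaging \eqref{eq:pair} and using \eqref{eq:spread}, we obtain
\[
\langle\bar X-X^\star,G\rangle\ge10\theta-8\sqrt{\mathcal V}-2\bar\delta-\cO(\rho).
\]
The induction hypothesis, applied at the times $t_l$, gives
\[
\|\bar X-X^\star\|_F^2=\frac1{2H}\sum_l\|X_l-X^\star\|_F^2-\mathcal V
\le N^2-(b-1)\gamma\theta+\bar t/H-\mathcal V+\cO(N\rho).
\]
Since $\|G\|_F\le1$ and $16\gamma\sqrt{\mathcal V}-\mathcal V\le64\gamma^2$, it follows that
\begin{equation}\label{eq:ogd}
\|\bar X-\gamma G-X^\star\|_F^2\le N^2-(b+19)\gamma\theta+65\gamma^2+\bar t/H+4\gamma\bar\delta+\cO(N\rho).
\end{equation}

To charge $\bar\delta$ to elapsed time, note that $t-t_{2k}\ge\sum_{k'>k}\delta_{k'}$, and that at most $2\theta H$ indices have $k-1<\theta H$. Hence
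\[
t-\bar t\ge\frac1H\sum_k(k-1)\delta_k\ge\theta H(\bar\delta-2\theta).
\]
As $\gamma=\theta/8$, this gives $4\gamma\bar\delta\le8\gamma\theta+(t-\bar t)/H$. Also $65\gamma^2\le9\gamma\theta$. Projection onto $\cK$ does not increase the distance to $X^\star$, and mollification moves the result by at most $N\rho$. So \eqref{eq:ogd} yields
\[
\|\widehat X^j-X^\star\|_F^2\le N^2-(b+2)\gamma\theta+t/H+\cO(N^2\rho).
\]
Finally, average over the lanes and use convexity. The lanes that are not clean add at most $N^2Q^{-2}$. Since $Q\ge CN^5$, the error terms total less than $2\gamma\theta$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
By Lemma~\ref{lem:read}, an entry in the tube of $\cM_T$ requires an earlier call in block $T/(4H)$. By Lemma~\ref{lem:potential}, the time of that call is at least
\[
\theta^2T/32-H(\gamma\theta+N^2)>\theta^2T/64,
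\]
where we used $T\ge CN^5$.
\end{proof}

\section{From the chain to a smooth finite sum}\label{sec:sum}

We now build an objective with gap $\cO(T)$ whose accessible stationary points contain a token of level $T$, up to a small error. Each level has $Q$ \emph{registers}. A register copies the token offered by the previous level and then freezes its content, so that the content changes very slowly as the optimization variable moves. This compensates for the large derivatives of $g_{s,i}$. A register frozen on an invalid content incurs a cost, and that cost drives the next register to try again.

\subsection{Construction of the objective}

The following lemma is proved in Appendix~\ref{app:register}. The map $Y$ is the content of a register, and $\tau$ is its clock.

\begin{lemma}\label{lem:register}
Let $n,\ell\ge1$ be integers, $K\ge1$ and $\nu\in(0,1]$. There are a Euclidean space with points $x=(y,t,z)$, where $y\in\R^n$ and $t\in\R$, and open sets $0\in\cU'\subset\cU$, with the following smooth maps. The maps $Y:\cU\to\R^n$ and $\tau:\cU\to\R$ satisfy $\tau(0)=0$. The function $\chi$ takes values in $[0,1]$, is supported in $\cU$, and equals $1$ on $\cU'$. The function $W\ge0$ has $W(0)=0$. Moreover:
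\begin{itemize}
\item[(a)] $Y,\tau,\chi$ are tame and $W$ is $K$-tame. Where $\tau\ge\ell+2$, the map $Y$ is $2^{-\ell}$-tame.
\item[(b)] $\|\nabla W\|\ge c\nu$ outside $\cU'$, and $\|\nabla W\|\ge K$ on $\supp\chi\setminus\cU'$.
\item[(c)] At each point of $\cU'$ there is a direction $e$ with $\|e\|\le C$, $D\tau[e]=1$, $DY[e]=0$ and $|DW[e]|\le C\nu$.
\item[(d)] On $\cU'\cap\{\tau<1\}$ we have $Y=y$, $\tau=t$ and $\|z\|\le1$. There $W$ equals $\nu\sqrt{1+\|y\|^2}+\nu\sqrt{1+t^2+\|z\|^2}$ plus a function of $z$.
\end{itemize}
\end{lemma}

Take $\ell=\lceil C_1\log Q\rceil$ and $\nu=c_1\ell^{-2}$. The constants $C_1$ and $K$ are large, a constant $\mu\in(0,1]$ is small, and $c_1$ is then chosen small.

For $s\le T$ and $r\le Q$, introduce a register $x_{s,r}$ with content in $\mathcal Y_s$. Also introduce a \emph{key variable} $z_{s,r}\in\R^{16Q^3}$ and an independent uniformly random unit vector $k_{s,r}$ in that space. The keys will prevent an algorithm from exhausting the registers. We omit the index $s$ within a level, and put
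\[
\kappa_r=1-\sigma(8\|z_r-k_r\|^2-1),\qquad \lambda_r=e^{-\|z_r-k_r\|^2},\qquad \psi(z)=\int_0^{\|z\|}\sigma(a-1)\,da .
\]
With $\chi_r,Y_r,\tau_r$ evaluated at $x_r$, define
\begin{align*}
P_r&=\chi_r\,\sigma\Bigl(\frac13+\frac{\tau_r+1}{3(\ell+5)}\Bigr), &
O_r&=\chi_r\,\sigma(\tau_r), &
I_r&=O_r\bigl(1-\sigma(\tau_r-1)\bigr),\\
Z_r&=\chi_r\,\sigma(\tau_r-\ell-3), &
\Pi_r&=1-\sigma\Bigl(2\sum_{k\le r}(1-Z_k)\Bigr).
\end{align*}
Outside $\cU$, set $Y_r=P_r=O_r=I_r=Z_r=0$. The function $P_r$ rewards progress: on $\cU'$, its slope in $\tau_r$ is at least $c/\ell$ on $[-1,\ell+4]$. The function $I_r$ marks the copying phase, and $\Pi_r$ says that the first $r$ registers are frozen.

Let $\mathbf Y_s=(Y_1,\dots,Y_Q)$ and $\Sigma_r=\sum_{k\le r}v_s(Y_k)$. The gate leading to the next level is
\[
\Gamma_s=\sum_{r=1}^Q\omega_r\Pi_r,\qquad \omega_r=\sigma(2\Sigma_r-1)-\sigma(2\Sigma_{r-1}-1),\qquad \Gamma_0=1.
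\]
With $\zeta(y)=1-\sigma(\|y\|-2)$, the components are
\begin{align}
f_i=\sum_{s=1}^T\Bigl\{&\sum_{r\le Q}\bigl[W(x_r)+\psi(z_r)\bigr]-\Gamma_{s-1}(P_1+\lambda_1)
+\mu\sum_{r<Q}O_r\,\bar v_s(Y_r)\,(3-P_{r+1}-\kappa_r\lambda_{r+1})\notag\\
&+\sum_{r\le Q}I_r\Bigl[16-\Gamma_{s-1}\Pi_{r-1}\,\zeta(Y_r)\bigl(15-\|Y_r\|^2+2\langle g_{s,i}(\mathbf Y_{s-1}),Y_r\rangle\bigr)\Bigr]\Bigr\}.\label{eq:f}
\end{align}
The average $F$ is obtained by replacing $g_{s,i}$ with $\bar g_s$. Since $\|\bar g_s\|\le1$,
\begin{equation}\label{eq:range}
0\le15-\|y\|^2+2\langle\bar g_s,y\rangle\le16\qquad\text{for }y\in\supp\zeta .
\end{equation}

\begin{lemma}\label{lem:smooth}
Each $f_i$ is smooth, with derivatives of orders $2,\dots,p+1$ bounded by $C/\theta$, and $F(0)-\inf F\le2T$. Given the keys, a query to $f_i$ can be answered by one chain query to component $i$, with lists $\mathbf Y_s$.
\end{lemma}
\begin{proof}
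Where $\sum_{k\le r}(1-Z_k)\le1/2$, this sum is tame by (F1) and (F2). So $\Pi_r$ is tame.

We have $\omega_r\ge0$ and $\sum_r\omega_r\le1$, and $\omega_r\ne0$ forces $\Sigma_r>1/2$. By Lemma~\ref{lem:g}(a,b), the product $\omega_rg_{s+1,i}$ is a $Q^C$-tame function of $Y_1,\dots,Y_r$ alone. On $\supp\Pi_r$ these contents are $2^{-\ell}$-tame. For large $C_1$, the product is therefore $Q^{-1}$-tame there as a function of the registers. Multiplying by $\Pi_r$ and summing over $r$ shows that $\Gamma_sg_{s+1,i}$ is $\theta^{-1}$-tame. In the same way, $\Gamma_s$ and $\Gamma_s\bar g_{s+1}$ are tame.

The functions $I_r\Pi_{r-1}$ have disjoint supports, since $Z_r=0$ on $\supp I_r$. So within a level, at most one term containing $g_{s,i}$ is active near any point. Applying (F2) within each level and then across levels gives the derivative bound.

By \eqref{eq:range}, the only negative terms of $F$ are $-\Gamma_{s-1}(P_1+\lambda_1)\ge-2$, and all other terms vanish at $0$. This bounds the gap. Finally, if the lists $\mathbf Y$ do not call level $s$, then $\Gamma_{s-1}$ vanishes near the query point, and $g_{s,i}$ is not needed.
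\end{proof}

\subsection{Analysis of the stationary points}

\begin{lemma}\label{lem:stationary}
There is a constant $c_2>0$ such that, if $\|\nabla F(x)\|\le c_2\nu$, then either $\Gamma_T=1$ or $\kappa_{s,Q}=1$ for some $s$.
\end{lemma}
\begin{proof}
\emph{Step 1: every register lies in $\cU'$.} The terms of $F$ other than $W(x_r)$ have gradient at most $C$ with respect to $x_r$, by the preceding proof. That gradient vanishes outside $\supp\chi$. For large $K$, Lemma~\ref{lem:register}(b) proves the claim.

\emph{Step 2: if the coefficient of $\lambda_r$ in $F$ is at most $-\mu$, then $\kappa_r=1$.} Otherwise $\|z_r-k_r\|^2>1/8$. Move $z_r$ toward $k_r$ at unit speed. This does not decrease $\kappa_r$, and $F$ is nonincreasing in $\kappa_r$. The convex function $\psi\ge0$ vanishes at $k_r$, so it does not increase. If $\|z_r\|\ge3$, it decreases at rate at least $1/4$. If $\|z_r\|\le3$, then $\lambda_r$ increases at rate at least $c$. Both cases contradict the gradient bound.

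\emph{Step 3: if $r<Q$, $\Gamma_{s-1}\Pi_{r-1}=1$, and the coefficient of $P_r$ is at most $-\mu$, then $\tau_r>\ell+4$.}

Suppose first that $1\le\tau_r\le\ell+4$, and use the direction of Lemma~\ref{lem:register}(c). Along it, all contents and $O_r$ have zero derivative, $I_r$ does not increase, and every $\Pi_k$ and $\Gamma_s$ do not decrease. By \eqref{eq:f} and \eqref{eq:range}, none of these changes increases $F$. The directional derivative is therefore at most $C\nu-c\mu/\ell$, a contradiction.

Suppose next that $\tau_r<1$, and use the coordinates $(y,t,z)$ of Lemma~\ref{lem:register}(d). Locally $\Pi_k=0$ for $k\ge r$, so $x_r$ does not influence level $s+1$. It enters $F$ only through $W$, $P_r$ and $\sigma(t)\Phi(y)$, where
\[
\Phi(y)=\mu A\,\bar v_s(y)+16-\zeta(y)\bigl(15-\|y\|^2+2\langle\bar g_s,y\rangle\bigr),\qquad A\in[1,3].
\]
If $\|y\|\ge2$, then $\bar v_s$ is locally constant. Moving $y$ radially inward does not increase $\Phi$ and decreases $W$ at rate at least $\nu/2$. Hence $\|y\|<2$, and
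\[
\Phi(y)=\mu A\,\bar v_s(y)+\|y-\bar g_s\|^2+1-\|\bar g_s\|^2 .
\]
By Lemma~\ref{lem:g}(c), $\bar v_s$ vanishes within distance $r_0/2$ of $\bar g_s$. Choose $\mu$ so that $3\mu\|\nabla\bar v_s\|\le r_0/2$. Then
\[
\|\nabla\Phi(y)\|\ge\|y-\bar g_s\|,\qquad \Phi(y)\le C\|y-\bar g_s\|^2+2Q^{-7}.
\]
The bound on $\nabla_yF$ gives $\sigma(t)\|y-\bar g_s\|\le2\nu$. Since $\sigma'\le C\sqrt\sigma$ by (F1), we get $\sigma'(t)\Phi(y)\le C\sqrt\nu+CQ^{-7}$. For $-1\le t<1$, it follows that
\[
\partial_tF\le\nu+C\sqrt\nu+CQ^{-7}-c\mu/\ell\le-c\mu/(2\ell).
\]
For $t<-1$, the term $W$ gives $\partial_tF\le-\nu/2$. Both cases are impossible.

\emph{Step 4: induction.} Suppose $\Gamma_{s-1}=1$. Steps 2 and 3 give $\kappa_1=Z_1=1$. Assume $r<Q$ and $\kappa_r=Z_1=\dots=Z_r=1$. If $v_s(Y_r)=1$, then $\sum_{k\le r}\omega_k=1$ and $\Gamma_s=1$. Otherwise $\bar v_s(Y_r)=1$, so $\lambda_{r+1}$ and $P_{r+1}$ have coefficient $-\mu$. Then $\kappa_{r+1}=1$, and $Z_{r+1}=1$ if $r+1<Q$. Thus $\Gamma_s=1$ or $\kappa_{s,Q}=1$. Induction on $s$ finishes the proof.
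\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q=\lceil\Lambda\rceil^3$, and let $T$ be the largest multiple of $4H$ not exceeding $c_3\Lambda/\log^5\Lambda$, for a small constant $c_3$. The condition $\Lambda\ge CN^6$, with $C$ large, gives the lower bound on $T$ assumed in Section~\ref{sec:chain}. Consider an algorithm that runs on \eqref{eq:f} for at most $\theta^2T/64$ epochs. Treat its output as one more query in its last visit. It then makes at most $Q$ queries.

First give the algorithm all keys. By Lemma~\ref{lem:smooth} and Proposition~\ref{prop:chain}, with probability at least $7/8$ no content at level $T$ of any query lies in the tube of $\cM_T$. In that case $\Gamma_T=0$ at the output.

Now give it the chain instead. Consider a modified run in which query $n$ is answered with $\kappa_{s,r}$ replaced by $0$ for all $r\ge n$. That answer depends only on keys with $r\le n$. So query $n$ is independent of all keys with $r\ge n$. For a fixed $z$, the event $\|z-k_{s,r}\|\le1/2$ requires $\langle z/\|z\|,k_{s,r}\rangle^2\ge3/4$, and has probability at most $1/(12Q^3)$. A union bound over $(n,s,r)$ shows that, with probability at least $11/12$, none of these events occurs. The modified run then coincides with the real one, and every $\kappa_{s,Q}$ vanishes at the output.

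By Lemma~\ref{lem:stationary}, the output has gradient norm greater than $\epsilon_0:=c_2\nu$ with probability at least $3/4$.

It remains to rescale. Let $A=C/\theta$ be the derivative bound of Lemma~\ref{lem:smooth}, and replace $f_i(x)$ by $\alpha f_i(x/\varsigma)$, where
\[
\varsigma=\Bigl(\frac{A\epsilon}{\epsilon_0L_p}\Bigr)^{1/p},\qquad \alpha=\frac{\epsilon\varsigma}{\epsilon_0}.
\]
The $p$th derivatives become $L_p$-Lipschitz, and the threshold $\epsilon_0$ becomes $\epsilon$. Since $\epsilon_0\ge c/\log^2\Lambda$ and $A\le C\log\Lambda$, the gap is at most
\[
2T\alpha=2TA^{1/p}\epsilon_0^{-(p+1)/p}\,\Delta/\Lambda\le CT\,\Delta\log^5\Lambda/\Lambda\le\Delta .
\]
Finally, $\theta^2T/64\ge c\Lambda/\log^7\Lambda$.
\end{proof}

\section{Discussion}

For non-convex finite sums, a random order that is reused on every pass has essentially no worst-case value at high accuracy. The resulting complexity equals, up to logarithms, that of deterministic algorithms \cite{EKZ}. Dimension-free guarantees for variance reduction therefore need renewed randomness in the order of access. Private randomness in the algorithm cannot replace it.

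The theorem has four limitations. It counts passes, and hence samples read, so it does not prevent an algorithm from evaluating few Hessians while making many passes with gradients. It uses the operator norm, and does not cover the smaller class of Frobenius-Lipschitz Hessians studied in \cite{ZXZ}. It requires $\Lambda\ge CN^6$, an exponent we have not optimized. Finally, the dimension of our instance grows like a tower of exponentials in $T$, so the theorem does not exclude guarantees that depend on $\log d$. Whether the same lower bound holds in polynomial dimension remains open.

\appendix

\section{Proof of Lemma~\ref{lem:feature}}\label{app:feature}

We first record a tubular neighborhood lemma with dimension-free constants.

\begin{lemma}\label{lem:tube}
Let $\cM$ be a closed subset of a Euclidean space. Suppose each $m\in\cM$ has a smooth chart $e$ from a unit ball into $\cM$ such that $e(0)=m$, $\|D^je\|\le C$ for $1\le j\le p+2$, and $\|De(0)a\|\ge c\|a\|$. Suppose also that every $m'\in\cM$ with $\|m'-m\|\le c$ equals $e(a)$ for some $\|a\|\le C\|m'-m\|$.

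Then there is a constant $r_0>0$ such that every $x$ with $\dist(x,\cM)<2r_0$ has a unique nearest point. In the chart at that point, the coordinate $a(\cdot)$ of the nearest point is tame near $x$, as is $\dist(\cdot,\cM)^2$. Their derivatives up to order $p$ involve only derivatives of $e$ up to order $p+1$. Any velocity $\dot a$ is produced by a direction of norm at most $C\|\dot a\|$ along which $\dist(\cdot,\cM)^2$ has zero derivative.
\end{lemma}
\begin{proof}
Take the chart at a nearest point to $x$. All nearest points to $x'$ near $x$ have the form $e(a)$ with $\|a\|\le5Cr_0$. For small $r_0$, the Hessian of $\frac12\|x'-e(a)\|^2$ on a slightly larger ball satisfies
\[
M=De^TDe-\langle x'-e,D^2e\rangle\succeq(c^2/2)I .
\]
So the minimizer $a(x')$ is unique. The implicit function theorem gives $Da=M^{-1}De^T$. Repeated differentiation expresses $D^ja$ through $M^{-1}$, $x'-e$, and derivatives of $e$ up to order $j+1$. Also $\nabla\dist^2=2(x'-e(a(x')))$. For the last statement, use the tangent direction $De(De^TDe)^{-1}M\dot a$.
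\end{proof}

Put $K=\beta^2\Omega^2$, and let $\omega$ be $1/\Omega$ times a sum of $K$ independent uniform sign vectors. Then
\[
\langle\phi_\beta(\xi),\phi_\beta(\xi')\rangle=\prod_k\cos^K\frac{\xi_k-\xi_k'}{\Omega}=\E\cos\langle\omega,\xi-\xi'\rangle .
\]
Differentiating this identity and using Khintchine's inequality gives
\[
\|D^j\phi_\beta[a,\dots,a]\|^2=\E\langle\omega,a\rangle^{2j}\le C(\beta\|a\|)^{2j}.
\]
For $j=1$ the value is exactly $\beta^2\|a\|^2$. Since $\cos a\le e^{-a^2/2}$ for $|a|\le\pi/2$, the inner product is at most $e^{-\beta^2|\xi-\xi'|^2/2}$. This gives the lower bound on distances. Now apply Lemma~\ref{lem:tube} to the charts $a\mapsto U\phi_\beta(\xi+a/\beta)$. \qed

\section{Proof of Lemma~\ref{lem:far}}

Put $K=\beta^2\Omega^2$, $m=(p+2)k\le K/2$ and $w=\varphi(\xi)$. We may assume $m/(\beta r)\le1/3$. Since $\langle w,\varphi(\xi_l)\rangle^2\le e^{-r^2/\Omega^2}$, there is $c_l\perp w$ with
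\[
\langle w+c_l,\varphi(\xi_l)\rangle=0,\qquad \|c_l\|\le(e^{r^2/\Omega^2}-1)^{-1/2}\le\Omega/r .
\]
Let $\Psi$ be the symmetrization of $w^{\otimes(K-m)}\otimes\bigotimes_l(w+c_l)^{\otimes(p+2)}$. The function $\langle\Psi,\phi_\beta(\cdot)\rangle$ contains the factor $\langle w+c_l,\varphi(\cdot)\rangle^{p+2}$. Hence $\Psi\perp E(\xi_l)$ for every $l$.

Expand $\Psi$. A term with $j$ factors $c_l$ is an average of $\binom Kj$ mutually orthogonal tensors, each of norm at most $(\Omega/r)^j$. As $\binom Kj\ge(K/2)^j/j!$,
\[
\|\Psi-\phi_\beta(\xi)\|\le\sum_{j=1}^m\binom mj\binom Kj^{-1/2}\Bigl(\frac\Omega r\Bigr)^j
\le\sum_{j\ge1}\Bigl(\frac{\sqrt2\,m}{\beta r}\Bigr)^j\le\frac{3m}{\beta r}.
\]
This bounds the projection. \qed

\section{Proof of Lemma~\ref{lem:span}}\label{app:span}

View $\R^n$ as a subspace of $\R^d$, with projection $P$, and extend $U$ to a uniform orthogonal matrix $O$. Let each probe return all of $O^Tz$. At any stage, the answers fix $O$ on the span $\mathcal S$ of $E$ and the earlier vectors $O^Tz$. Composing $O$ with a rotation that fixes $\mathcal S$ pointwise does not change the answers. So the restriction of $O$ to $\mathcal S^\perp$ is conditionally uniform.

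Each probe therefore adds to $\mathcal S$ at most one unit vector $q_l$, uniform in $\mathcal S^\perp$. These vectors are orthonormal, and $\E\sum_l\|Pq_l\|^2\le mn/(d-n-m)$. For large $d$, the sum is at most $\varepsilon^2/4$ with probability at least $1-\varepsilon$.

At any probe, write $O^Tz=e+q$, with $e\in E$ and $q$ in the span of the $q_l$. Then $\|Pq\|\le\varepsilon\|q\|/2$ and $\|(I-P)q\|\le\|z\|$, so $\|q\|\le2\|z\|$. Thus $\dist(U^Tz,E)\le\|Pq\|\le\varepsilon\|z\|$. \qed

\section{Proof of Lemma~\ref{lem:register}}\label{app:register}

Let $\cM$ be the image of
\[
\Xi(y,t)=\bigl(y,\ t,\ (\sigma(t-j-1)\,\phi_{2^j}(y))_{j=1}^\ell\bigr).
\]
It is a graph, and so it is closed. At $\Xi(y,t)$, put $k=\min\{\ell,\max\{0,\lfloor t\rfloor-3\}\}$ and use the chart $(a,a')\mapsto\Xi(y+2^{-k}a,t+a')$.

On this chart, the factor $\sigma$ equals $1$ in blocks $j\le k$ and $0$ in blocks $j\ge k+4$. Lemma~\ref{lem:feature} and a geometric sum bound all the required derivatives. The coordinates $(y,t)$, together with block $k$ if $k\ge1$, give
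\[
\|\Xi(y',t')-\Xi(y,t)\|\ge c\min\{1,\ |t'-t|+2^k\|y'-y\|\}.
\]
So Lemma~\ref{lem:tube} applies, with some constant radius $r_1\le1/8$ in place of $r_0$.

Let $\delta=\dist(x,\cM)^2/r_1^2$, $\cU=\{\delta<4\}$ and $\cU'=\{\delta<1/4\}$. Write the nearest point as $\Xi(Y,\tau)$. Set $\chi=1-\sigma(4\delta-1)$ and, for a large constant $C'$,
\[
W=\nu\Bigl(\sqrt{1+\|y\|^2}+\sqrt{1+t^2+\|z\|^2}-2\Bigr)+C'K\sigma(\delta).
\]
Parts (a) and (c) follow from Lemma~\ref{lem:tube}, since $k\ge\ell-1$ when $\tau\ge\ell+2$. If $\tau<2$, the nearest point lies in the flat part of $\cM$ and equals $(y,t,0)$. This gives (d).

For (b), note that $\|\nabla\sigma(\delta)\|\ge c$ where $1/4\le\delta\le1/2$. So $\|\nabla W\|\ge K$ there. Where $\delta\ge1$, the last term of $W$ has zero gradient and $\|x\|\ge r_1$, so $\|\nabla W\|\ge c\nu$.

It remains to treat $1/4\le\delta<1$. Here $\nabla\sigma(\delta)$ is a nonnegative multiple of $x-\Xi(Y,\tau)$. If $\tau<2$, this vector is $(0,0,z)$ with $\|z\|\ge r_1/2$, and $W$ increases at rate at least $c\nu$ along the unit vector parallel to $(0,t,z)$.

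If $\tau\ge2$, use $e=\partial_t\Xi(Y,\tau)$. It has bounded norm, has no $y$-component, and is orthogonal to $x-\Xi$. Moreover, $\langle x,e\rangle=\langle\Xi,e\rangle\ge\tau$ and $\|(t,z)\|\le C\tau$. Hence $DW[e]\ge c\nu$. \qed

\end{document}
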